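# What the Canonical SCM Is Worth: The Price of Do-Calculus in Structural Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph helps a bandit learner by constraining the distributions that different interventions can produce. Most methods use equality constraints, such as those of do-calculus, and sometimes the natural bounds $P(x,y)\le P_x(y)$. The canonical structural causal model (SCM) adds Bell-type inequalities, which do not reduce the dimension of the model. We determine how much these inequalities can be worth. We construct graphs with $n$ variables, in-degree two and constant-size domains on which the minimax regret over SCMs is $O(n^2T^{3/4})$. On the same graphs, a learner that relies on all equality constraints and the natural bounds has linear worst-case regret for $2^{\Omega(\sqrt n)}$ rounds, although it may intervene on any set of non-reward variables. We then show that this loss is essentially the largest possible. On every graph of bounded in-degree, if SCMs can be learned in $\tau$ rounds, then equalities and natural bounds suffice in $\exp O(\sqrt{n\ln n\ln 2\tau})$ rounds. The exponent is tight up to a factor $\sqrt{\ln n}$ as $\tau$ ranges from polynomial to exponential. Finally, if learning parity with noise is hard, no polynomial-time policy attains the polynomial regret that the canonical SCM makes possible.

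## 1 Introduction

A decision-maker who can intervene on many variables has far more actions than it can try. Causal bandits [12] address this difficulty with a known causal graph, which lets a sample from one intervention carry information about others. When confounders are unobserved, there are two ways to obtain this information.

The first works with observed variables only. Do-calculus [16] and the c-component factorization [23] give equalities between interventional distributions, and the natural bounds [14] give simple inequalities. Lee and Bareinboim [13] use such equalities to discard actions that cannot be optimal. Acharya et al. [1] and Sawarni et al. [20] use them to learn one c-component at a time, at a cost exponential in its size. There are good reasons to expect this approach to lose little. Do-calculus is complete for identification [22], and for observational distributions the equality constraints already give a model of the correct dimension [7].

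The second way models the confounder itself, through the canonical SCM [3, 26]. Wei, Elahi, Ghasemi and Kocaoglu [24] use this model to derive an asymptotic regret lower bound and an allocation matching algorithm. It imposes further inequalities, of the kind discovered by Bell [5, 10]. Their analysis does not isolate what these inequalities contribute. Their algorithm also starts by playing every candidate action, and its analysis has an additive term that is doubly exponential in the number of variables.

In this paper, we ask how much regret the canonical SCM can save over the first approach. We make the following contributions:

- We give graphs on which all equality constraints, together with the natural bounds, leave the regret linear for $2^{\Omega(\sqrt n)}$ rounds.
- We show that the canonical SCM gives regret $O(n^2T^{3/4})$ on the same graphs, with no assumption on the confounders. To our knowledge, this is the first superpolynomial separation in regret between the two approaches.
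- We prove a converse for every graph of bounded in-degree. It determines the logarithm of the largest possible loss up to a factor $\sqrt{\ln n}$.
- We show that, under a standard cryptographic assumption, the polynomial regret bound cannot be attained efficiently.

Several ingredients come from earlier work. Parity constructions are standard in causal inference [13, 22], and our hard instances are built from multiparty Popescu–Rohrlich boxes [4, 17]. Hiding a state behind a random decoder is a device from lower bounds for agnostic reinforcement learning [11, 21]. Our construction must also withstand a learner that can overwrite the decoder's input. The regret upper bound combines the information-theoretic analysis of Thompson sampling [19], coverability [25], and the pinning lemma [15, 18]. The information-theoretic bounds for causal bandits in [6] assume no confounding and grow with the square root of the number of actions in the worst case.

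## 2 Problem Statement and Background

Capital letters denote variables, lowercase letters their values, and bold letters collections of either. The domain of $\mathbf A$ is $\Omega(\mathbf A)$.

### 2.1 Canonical Structural Causal Model

A causal graph $\mathcal G$ has observed variables $\mathbf V=\{V_1,\dots,V_n\}$, $n\ge2$, listed in topological order. The parents of $V_i$ are $\mathsf{Pa}_i$. For $\mathbf A\subseteq\mathbf V$, the *border* $\partial\mathbf A$ is the set of parents of members of $\mathbf A$ that lie outside $\mathbf A$. The bidirected edges partition $\mathbf V$ into c-components $\mathbf C_1,\mathbf C_2,\dots$.

**Assumption 1.** *The reward $Y=V_n$ is binary and has no children. Every other variable takes values in $\{0,1\}^b$, where $q=2^b\ge 8$. Every variable has at most $d$ parents.*

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$ and $d$. The sizes of the c-components are unrestricted.

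The *response variable* $M_i$ is a random function from $\Omega(\mathsf{Pa}_i)$ to $\Omega(V_i)$. Let $\mathbf M^j$ collect the response variables of $\mathbf C_j$. Following [24], a *canonical SCM* is any law of $\mathbf M$ under which the blocks $\mathbf M^j$ are independent. This describes exactly the SCMs in which each c-component has an arbitrary hidden common cause, and we read all graphs in this way. For $\mathbf v$ consistent with the intervention $do(\mathbf S=\mathbf s)$,

$$P_{\mathbf s}(\mathbf v)=\prod_j\Pr\big(M_i(\mathsf{pa}_i)=v_i\text{ for all }V_i\in\mathbf C_j\setminus\mathbf S\big).\tag{1}$$

### 2.2 Causal Bandit Problem with Confounders

The action set $\mathcal I$ contains all interventions on all subsets of $\mathbf V\setminus\{Y\}$. An instance is a tuple $\mathcal P=\langle P_{\mathbf s}\rangle_{\mathbf s\in\mathcal I}$ of distributions on $\Omega(\mathbf V)$. In round $t$ the policy chooses $\mathbf s_t$ and observes a fresh sample $\mathbf V_t\sim P_{\mathbf s_t}$. With $\mu_{\mathbf s}=P_{\mathbf s}(Y=1)$ and $\mu_*=\max_{\mathbf s}\mu_{\mathbf s}$, the regret is $R_T^\pi(\mathcal P)=\mathbb E\sum_{t\le T}(\mu_*-Y_t)$. For a class $\mathcal K$ of instances, define

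$$R_T^*(\mathcal K)=\inf_\pi\sup_{\mathcal P\in\mathcal K}R_T^\pi(\mathcal P),\qquad \tau(\mathcal K)=\min\{T\ge1: R_T^*(\mathcal K)\le T/10\}.$$

We call $\tau(\mathcal K)$ the *learning horizon*.

## 3 Two Spaces of Interventional Distribution Tuples

Let $\mathcal M_{\mathcal G}$ be the space of tuples of the form (1). We compare it with the following relaxation.

**Definition 1 (Natural Space).** *The space $\mathcal N_{\mathcal G}$ consists of the tuples of distributions that satisfy*

1. *every polynomial identity in the numbers $P_{\mathbf s}(\mathbf v)$ that holds throughout $\mathcal M_{\mathcal G}$, and*
2. *the natural bounds: $P_{\mathbf s}(\mathbf v)\le P_{\mathbf s'}(\mathbf v)$ whenever $\mathbf s'$ extends $\mathbf s$ and $\mathbf v$ is consistent with $\mathbf s'$.*

Clearly $\mathcal M_{\mathcal G}\subseteq\mathcal N_{\mathcal G}$. Once denominators are cleared, the first condition includes every rule of do-calculus and every identification formula. The two conditions together imply Pearl's instrumental inequality [16]. A guarantee proved from these constraints alone holds on all of $\mathcal N_{\mathcal G}$, so a lower bound for this space limits every such analysis.

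Our main result compares the two learning horizons.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Every causal graph $\mathcal G$ satisfies*

$$\ln\tau(\mathcal N_{\mathcal G})=O\Big(\sqrt{n\ln n\cdot\ln\big(2\tau(\mathcal M_{\mathcal G})\big)}\Big).$$

*(b) For all integers $n$ and $w$ with $1\le w\le n/32$, there is a graph with at most $n$ variables and in-degree two such that*

$$\tau(\mathcal M_{\mathcal G})=O(n^8q^{2w})\qquad\text{and}\qquad\tau(\mathcal N_{\mathcal G})>2^{\sqrt{nw}/5}.$$

For $w\ge\ln n$, part (b) has $\ln\tau(\mathcal M_{\mathcal G})=O(w)$, so it matches part (a) up to the factor $\sqrt{\ln n}$. In particular, among graph families that are learnable in polynomially many rounds, the worst cost of discarding the Bell-type inequalities is $2^{\tilde\Theta(\sqrt n)}$ rounds. The next three sections supply the parts of the proof.

## 4 A Regret Lower Bound for the Natural Space

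**Definition 2 (Braid Graph).** *For $L\ge2$ and $w,m\ge1$, the graph $\mathcal G_{L,w,m}$ contains one directed path, divided into consecutive segments*

$$\Gamma_1\to\Lambda_1\to\Gamma_2\to\cdots\to\Lambda_{L-1}\to\Gamma_L .$$

*Each gate $\Gamma_j$ has $w$ nodes, each link $\Lambda_j$ has $2m$ nodes, and the last node is $Y$. Every node of $\Gamma_j$ has one private, parentless, unconfounded parent. These $w$ parents form the input $\mathbf X_j$. The c-component $\mathbf C_j$ consists of the odd-numbered nodes of $\Lambda_{j-1}$, all of $\Gamma_j$, and the even-numbered nodes of $\Lambda_j$, where $\Lambda_0$ and $\Lambda_L$ are empty.*

The braid is a time series with overlapping confounders, at most two of which are active at a time. It has in-degree two and $n=2Lw+2m(L-1)$ variables. Every node of $\Lambda_j$ belongs to one of $\mathbf C_j,\mathbf C_{j+1}$ and is a parent of a node in the other.

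**Theorem 2.** *Let $\mathcal G=\mathcal G_{L,w,m}$ with $m\ge4Lw$. Then $R_T^*(\mathcal N_{\mathcal G})\ge 3T/8$ for every $T\le 2^{Lw}$.*

The proof is in Appendix A. In the hard instances, one bit travels along the path and survives $\Gamma_j$ only if $\mathbf X_j$ matches part of a password. Each c-component passes the bit to the next under a mask, which is a random function of tags observed in the link between them. Each of the two c-components generates half of these tags. To force a mask to repeat, the learner must intervene in both, which destroys both parity relations that use the mask.

**Remark 1.** The obstruction is present even when the data come from an SCM. The proof shows that, for $2^{Lw}$ rounds, the hard mixture is within total variation $1/8$ of the SCM with independent uniform variables. In that SCM every action has mean $1/2$. Yet any upper confidence bound on $\mu_*$ with coverage $0.9$ on $\mathcal N_{\mathcal G}$ is still at least $1$ there with probability above $3/4$.

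## 5 SCM-based Causal Bandit Policy

Consider an action $\mathbf s$ that does not set $V_i$. The *context* of $V_i$ records which earlier members of its c-component were not set, their values and their parents' values, and the value $\mathsf{pa}_i$. By (1), the conditional law of $V_i$ given $V_1,\dots,V_{i-1}$ depends on the action and on these variables only through the context.

Let $\mathcal A\subseteq\mathcal I$ contain an optimal action for every instance in $\mathcal M_{\mathcal G}$. A value of $\mathbf M$ and an action determine all contexts. Let $\kappa$ be the largest number of distinct contexts that one variable can have, for one fixed value of $\mathbf M$, as the action ranges over $\mathcal A$. This is an analogue of the spanning capacity of [11]. Put $h=\ln|\Omega(\mathbf M)|+\ln|\mathcal A|$.

**Theorem 3.** *For every finitely supported prior on canonical SCMs, Thompson sampling over $\mathcal A$ has Bayesian regret at most $15n\sqrt{\kappa h}\,T^{3/4}$. The same bound holds for $R_T^*(\mathcal M_{\mathcal G})$. In particular, on every braid graph,*

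$$R_T^*(\mathcal M_{\mathcal G})=O\big(n^2q^{w/2}\,T^{3/4}\big).$$

The proof is in Appendix B. The law of $\mathbf M$ has too many parameters to be estimated at this rate. For convex model classes, estimation can be avoided by working with posterior mixtures [8], but a mixture of canonical SCMs loses the independence between c-components. We restore it approximately by conditioning on a few auxiliary draws of $\mathbf M$, each of which carries at most $h$ nats. This step uses the existence of response variables, and Theorem 2 shows that it has no substitute on $\mathcal N_{\mathcal G}$.

Theorem 3 makes no claim about running time. Under the following assumption, no efficient policy can achieve it.

**Assumption 2 (Learning Parity with Noise, in the noise regime of [2]).** *Let $\xi\in\{0,1\}^m$ be uniform and $m^{-1/2}\le\beta<1/2$. No polynomial-time algorithm distinguishes, with non-negligible advantage, uniform samples from independent samples $(u,\langle\xi,u\rangle\oplus e)$, where $u$ is uniform and $e\sim\mathrm{Bernoulli}(\beta)$.*

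**Theorem 4.** *Suppose Assumption 2 holds, and let $\mathcal G=\mathcal G_{L,1,m}$ with $m=(10L)^4$. Fix a policy that runs in time polynomial in $n$ and $T$, and a polynomial horizon $T=T(n)$. For all large $L$, the policy has regret at least $T/4$ on some instance in $\mathcal M_{\mathcal G}$.*

The proof is in Appendix C. The minimax regret on these graphs is $O(n^2T^{3/4})$, so this is a superpolynomial gap between statistical and computational learnability within ordinary SCMs. No other result of the paper uses Assumption 2.

## 6 A Matching Algorithm for the Natural Space

We now turn to arbitrary graphs. For $\mathbf A\subseteq\mathbf V$, let $Q_{\mathbf A}(\mathbf v)$ be the probability of $\mathbf v_{\mathbf A}$ when all non-reward variables outside $\mathbf A$ are set according to $\mathbf v$. These are the c-factors of [23]. They have four properties on $\mathcal N_{\mathcal G}$.

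- **(Q1)** $Q_{\mathbf A}$ depends only on the values of $\mathbf A\cup\partial\mathbf A$. It is the law of $\mathbf A$ under any intervention that sets $\partial\mathbf A$ to these values and sets no member of $\mathbf A$.
- **(Q2)** $Q_{\mathbf A}=\prod_jQ_{\mathbf A\cap\mathbf C_j}$.
- **(Q3)** $\sum_{v_i}Q_{\mathbf A}=Q_{\mathbf A\setminus\{V_i\}}$ if $V_i\in\mathbf A$ has no child in $\mathbf A$.
- **(Q4)** $Q_{\mathbf A}\le Q_{\mathbf A'}$ if $\mathbf A'\subseteq\mathbf A$.

The first three are polynomial identities that follow from (1). The fourth follows from the natural bounds, together with marginalization of $Y$.

**Definition 3 (Territory and Width).** *A set $\mathbf Z\ni Y$ is a territory if every member other than $Y$ has a child in $\mathbf Z$, and every member can be reached from $Y$ within $\mathbf Z$ by steps to a child or to a member of the same c-component.*

*For $\mathbf B\subseteq\mathbf Z$, a route to $\mathbf B$ is a directed path from $\partial\mathbf Z$ to $\partial\mathbf B$, possibly a single node, whose nodes after the first lie in $\mathbf Z\setminus\mathbf B$. The width $\omega$ of $\mathcal G$ is the largest number of vertex-disjoint routes to $\mathbf Z\cap\mathbf C_j$, over all territories $\mathbf Z$ and all $j$.*

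Territories are due to Lee and Bareinboim [13]. Their argument extends to $\mathcal N_{\mathcal G}$ and shows that some optimal action sets exactly the border of a territory (Lemma 10).

Set

$$\ell=\big\lceil\sqrt{(\omega+1)n\ln n}\,\big\rceil,\qquad r=\lfloor\omega n/\ell\rfloor .$$

Call a c-component *small* if it has at most $\ell$ nodes, and *large* otherwise. Small c-components can be learned as tables. There are at most $n/\ell$ large ones, which is few enough to sample them jointly without learning them.

For a territory $\mathbf Z$, let $\mathbf B$ be its intersection with the large c-components. Lemma 11 gives disjoint sets $\mathbf A$ and $\mathbf K$, computed from the graph, with $\mathbf B\subseteq\mathbf A\subseteq\mathbf Z$ and $|\mathbf K|\le r$. For $\mathbf s\in\Omega(\partial\mathbf Z)$ they satisfy

$$\mu_{\mathbf s}=\sum_{\mathbf k}\mathbb E_{P_{\mathbf k}}\big[F_{\mathbf s}(\mathbf k,\mathbf V_{\mathbf A})\big],\qquad F_{\mathbf s}=\frac{\sum_{\mathbf v_{\mathbf R}}y\,Q_{\mathbf Z\setminus\mathbf B}}{Q_{\mathbf A\setminus\mathbf B}}\in[0,1].\tag{2}$$

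Here $\mathbf R=\mathbf Z\setminus(\mathbf A\cup\mathbf K)$, the sum is over values $\mathbf k$ of $\mathbf K$ that agree with $\mathbf s$, and $0/0=0$. The weight $F_{\mathbf s}$ involves only small c-components.

> **Algorithm 1: Split and Reweight**
>
> **Input:** graph $\mathcal G$ and accuracy $\epsilon\in(0,1)$.
>
> **Set:** $\eta=\epsilon/(3nq^{r+\ell})$ and $N=\lceil c\,\eta^{-2}(n+\ln(1/\epsilon))\rceil$, for a large constant $c$.
>
> 1. For each subset $\mathbf D$ of a small c-component, apply each intervention on $\partial\mathbf D$ for $N$ rounds. Choose a tuple in $\mathcal N_{\mathcal G}$ whose factors $\hat Q_{\mathbf D}$ on these subsets are entrywise within $\eta/2$ of the empirical frequencies, or any tuple in $\mathcal N_{\mathcal G}$ if none qualifies.
> 2. Apply each intervention on at most $r$ variables for $N$ rounds.
> 3. For each territory $\mathbf Z$ and each $\mathbf s\in\Omega(\partial\mathbf Z)$, compute $\hat\mu_{\mathbf s}$ from (2), using $\hat Q$ in the weights and the samples of step 2 for the expectations.
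> 4. Play a maximizer of $\hat\mu_{\mathbf s}$ in all remaining rounds.

**Theorem 5.** *Let $\mathcal G$ have width $\omega$.*

*(a) On every instance in $\mathcal N_{\mathcal G}$, Algorithm 1 has regret at most*

$$3\epsilon T+\epsilon^{-2}\ln(2/\epsilon)\exp O\big(\sqrt{(\omega+1)n\ln n}\big).$$

*(b) The learning horizon over SCMs satisfies $\tau(\mathcal M_{\mathcal G})>2^{\omega-1}$.*

The proof is in Appendix D.

*Proof of Theorem 1.* Taking $\epsilon=1/100$ in Theorem 5(a) gives $\ln\tau(\mathcal N_{\mathcal G})=O(\sqrt{(\omega+1)n\ln n})$. Theorem 5(b) gives $\omega+1\le2\log_2(2\tau(\mathcal M_{\mathcal G}))$. This proves (a).

For (b), take the braid with $L=\lfloor\sqrt{n/(8w)}\rfloor\ge2$ and $m=4Lw$. It has at most $8L^2w\le n$ variables, and $Lw\ge\sqrt{nw}/5$. Apply Theorems 2 and 3. $\square$

## 7 Conclusion

The inequalities of the canonical SCM can shorten the learning horizon from $2^{\tilde\Theta(\sqrt n)}$ to a polynomial. Under Assumption 1, no larger horizon can be shortened to a polynomial in this way. If learning parity with noise is hard, efficient policies cannot in general obtain the polynomial horizon. We leave open the factor $\sqrt{\ln n}$ in Theorem 1, the case of binary domains, and whether $T^{3/4}$ can be improved to $\sqrt T$ while keeping polynomial dependence on $n$.

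# Appendices

## A Proof of the Regret Lower Bound in Theorem 2

### A.1 The Hard Instances

Call the first bit of a path node its *carrier* and the second its *tag*. The reward is its own carrier. For a path node $V_i$, let $\sigma_i(\mathbf v)=1$ if its carrier equals that of the preceding path node, and $-1$ otherwise. The first node is compared with the constant $1$. Put $\sigma^j=\prod_{V_i\in\mathbf C_j}\sigma_i$. The product over all $j$ telescopes:

$$\prod_{j=1}^L\sigma^j=2y-1.\tag{3}$$

Let $\rho_j\in\{0,1\}^{2m}$ be the tags in $\Lambda_j$. Fix a password $\mathbf a=(\mathbf a_1,\dots,\mathbf a_L)$ with $\mathbf a_j\in\Omega(\mathbf X_j)$, and masks $g_j:\{0,1\}^{2m}\to\{\pm1\}$ for $1\le j<L$. With $g_0=g_L=1$, define

$$\chi_j(\mathbf v)=\mathbb 1\{\mathbf x_j=\mathbf a_j\}\,\sigma^j\,g_{j-1}(\rho_{j-1})\,g_j(\rho_j).$$

Let $U_{\mathbf s}$ be uniform on the assignments consistent with $\mathbf s$. Let $J(\mathbf s)=\{j\le L:\mathbf C_j\cap\mathbf S=\emptyset\}$ index the *intact* c-components. Define

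$$P^\lambda_{\mathbf s}(\mathbf v)=U_{\mathbf s}(\mathbf v)\prod_{j\in J(\mathbf s)}\big(1+\lambda\chi_j(\mathbf v)\big).\tag{4}$$

**Lemma 6 (Parity Gadget).** *For each $V_i\in\mathbf C_j$, let $\psi_i\in\{-1,0,1\}$ be a function of its tag and its parents. There is a law of $\mathbf M^j$ whose factor in (1) is uniform when $\mathbf C_j$ is not intact, and is $1+\prod_i\sigma_i\psi_i$ times uniform when it is intact.*

*Proof.* Draw signs $e_i$ uniformly subject to $\prod_ie_i=1$. Each node draws its non-carrier bits uniformly. It then chooses its carrier so that $\sigma_i=e_i\psi_i$, or by an independent fair coin if $\psi_i=0$. Every proper subfamily of the $e_i$ is independent and uniform. The factor is therefore uniform unless all nodes are present and all $\psi_i$ are nonzero. In that case it is twice uniform when $\prod_i\sigma_i\psi_i=1$, and zero otherwise. $\square$

**Lemma 7.** *The tuple (4) with $\lambda=1$ belongs to $\mathcal N_{\mathcal G}$ and has $\mu_*=1$.*

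*Proof.* Every tag and input that appears in $\chi_j$ belongs to a node of $\mathbf C_j$ or to a parent of one. Splitting according to the value of $(\rho_{j-1},\rho_j)$ therefore writes $\chi_j$ as a sum of at most $2^{4m}$ products of the kind in Lemma 6. Mix the corresponding laws of $\mathbf M^j$ with weight $\lambda$ each, and put the remaining weight on independent uniform responses. With uniform inputs, this shows that (4) lies in $\mathcal M_{\mathcal G}$ for $0\le\lambda\le2^{-4m}$.

The entries of (4) are polynomials in $\lambda$. Hence every polynomial identity valid on $\mathcal M_{\mathcal G}$, including normalization, holds for all $\lambda$. At $\lambda=1$ the entries are nonnegative. Setting one more variable multiplies $U_{\mathbf s}(\mathbf v)$ by $q$ and removes at most one factor $1+\chi_j\le2$, so the natural bounds hold.

Finally, set the inputs to $\mathbf a$ and set nothing else. The resulting distribution is supported where every $\chi_j=1$. The masks cancel in $\prod_j\chi_j$, so (3) gives $Y=1$. $\square$

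### A.2 Main Proof of Theorem 2

Fix a policy. Draw $\mathbf a$ and all values of the masks independently and uniformly. Let $\mathbb P$ be the resulting law of the $T$-round history at $\lambda=1$, and let $\mathbb U$ be its law under $\langle U_{\mathbf s}\rangle$. The policy's probabilities cancel in the likelihood ratio, so

$$\frac{d\mathbb P}{d\mathbb U}=\mathbb E_{\mathbf a,g}\prod_{t=1}^T\prod_{j\in J(\mathbf s_t)}\big(1+\chi_j(\mathbf v_t)\big).\tag{5}$$

Say that link $j$ is *live* in round $t$ if $\mathbf C_j$ or $\mathbf C_{j+1}$ is intact. Call a history *clean* if no live link repeats the tag string that the same link had in an earlier round. Under $\mathbb U$, a live link has at least $m$ fresh uniform tags. Therefore

$$\mathbb U(\text{not clean})\le LT^22^{-m-1}.$$

Fix a clean history and a password different from all $T$ observed input vectors. Expand the product in (5). Each term selects a subset $E_t\subseteq J(\mathbf s_t)$ for every $t$. There are two ways for a term to be nontrivial.

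- Some $E_t$ equals $\{1,\dots,L\}$. The term then vanishes, because the input in round $t$ is not $\mathbf a$.
- Some $E_t$ is a nonempty proper subset of $\{1,\dots,L\}$. Then, for some link $j$, it contains exactly one of $j$ and $j+1$. The sign $g_j(\rho_j(\mathbf v_t))$ occurs once in round $t$. By cleanliness it occurs in no other round, since only the masks of live links appear in (5). The term has mean zero.

The average over $g$ is thus exactly one. The remaining passwords contribute nonnegatively, so $d\mathbb P/d\mathbb U\ge1-Tq^{-Lw}$ on clean histories. For $T\le2^{Lw}$ and $m\ge4Lw$, it follows that

$$\mathrm{TV}(\mathbb P,\mathbb U)\le Tq^{-Lw}+LT^22^{-m-1}\le\tfrac1{16}+\tfrac1{16}.$$

The sum $\sum_t(1-Y_t)$ has mean $T/2$ under $\mathbb U$, and hence at least $3T/8$ under $\mathbb P$. Since $\mu_*=1$, the latter mean is the average regret over the hard instances. $\square$

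## B Regret Analysis for the Canonical SCM in Theorem 3

Write $D_H(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Its square root is a metric, it obeys data processing, and $\mathrm{TV}^2\le D_H\le\mathrm{KL}$.

### B.1 Supporting Lemmas

**Lemma 8 (Decoupling).** *Fix $\mathcal P'\in\mathcal M_{\mathcal G}$. Let $(\mathcal P,\mathbf s)$ be a finitely supported random element of $\mathcal M_{\mathcal G}\times\mathcal A$. Let $\tilde{\mathbf s}$ have the law of $\mathbf s$ and be independent of the pair. Then*

$$\mathbb E\,\mathrm{TV}(P_{\mathbf s},P'_{\mathbf s})\le2n\sqrt{\kappa\,\mathbb E D_H(P_{\tilde{\mathbf s}},P'_{\tilde{\mathbf s}})}.$$

*Proof.* Let $p_i(\cdot\mid x)$ and $p_i'(\cdot\mid x)$ be the conditional laws of $V_i$ in context $x$, defined arbitrarily on contexts of probability zero. Let $e_i(x)$ be their total variation distance. Let $u_{i,\mathbf s}(x)$ be the probability of context $x$ under $P'_{\mathbf s}$, taken to be zero if $\mathbf s$ sets $V_i$. Coupling the variables in order gives

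$$\mathrm{TV}(P_{\mathbf s},P'_{\mathbf s})\le\sum_i\sum_xu_{i,\mathbf s}(x)e_i(x).$$

Put $\bar u_i=\mathbb Eu_{i,\mathbf s}$. By Cauchy–Schwarz, with sums restricted to $\bar u_i(x)>0$,

$$\Big(\mathbb E\sum_xu_{i,\mathbf s}(x)e_i(x)\Big)^2\le\sum_x\frac{\mathbb Eu_{i,\mathbf s}(x)^2}{\bar u_i(x)}\cdot\mathbb E\sum_xu_{i,\tilde{\mathbf s}}(x)e_i(x)^2.$$

The first factor is at most $\sum_x\max_{\mathbf s\in\mathcal A}u_{i,\mathbf s}(x)$. This is at most the expected number of contexts reachable from one draw of $\mathbf M$, and hence at most $\kappa$.

For the second factor, fix an action and omit it from the notation. Let $P_{<i}$ be the marginal of the first $i-1$ variables. The triangle inequality through $P_{<i}\,p_i$ and data processing give

$$\sum_xu_i(x)e_i(x)^2\le D_H(P'_{<i}\,p_i,\;P'_{<i}\,p'_i)\le4D_H(P,P').$$

Summing over $i$ completes the proof. $\square$

Now let $\theta$ be a canonical SCM drawn from the prior, and fix an optimal action $\mathbf s_*(\theta)\in\mathcal A$. Let $H_t$ be the history before round $t$. Thompson sampling draws $\mathbf s_t$ from the conditional law of $\mathbf s_*$ given $H_t$.

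For the analysis only, draw $\mathbf M'_1,\mathbf M'_2,\dots$ from $\theta$, independently of each other and of the interaction given $\theta$. Set

$$W_k=(\mathbf s_*,\mathbf M'_1,\dots,\mathbf M'_k).$$

Let $\mathbf M$ be the response vector of round $t$. Let $\nu_{W_k}$ be its conditional law given $(H_t,W_k)$, and let $\bar\nu_{W_k}$ be the product of the block marginals of that law. Then $\bar\nu_{W_k}$ is a canonical SCM. Define

$$\delta_{t,k}=\mathbb E\,\mathrm{KL}(\nu_{W_k}\,\|\,\bar\nu_{W_k}),\qquad\gamma_{t,k}=I(W_k;\mathbf s_t,\mathbf V_t\mid H_t).$$

The first inequality below is a form of the pinning lemma [15, 18].

**Lemma 9.** *For every $t$, $\sum_{k\ge0}\delta_{t,k}\le h$. For every $k$, $\sum_{t\le T}\gamma_{t,k}\le(k+1)h$.*

*Proof.* By the chain rule, $\delta_{t,k}=\sum_jI(\mathbf M^j;\mathbf M^{<j}\mid H_t,W_k)$. Given $\theta$, the blocks of $\mathbf M$ are independent of each other and of $(H_t,W_k)$. We may therefore replace $\mathbf M^{<j}$ by the corresponding blocks of $\mathbf M'_{k+1}$ without changing the joint law. Thus

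$$\delta_{t,k}\le\sum_jI(\mathbf M^j;\mathbf M'_{k+1}\mid H_t,W_k).$$

By the chain rule, the sum over $k$ is at most $\sum_j\ln|\Omega(\mathbf M^j)|\le h$. The second sum equals $I(W_k;H_{T+1})$, which is at most the entropy of $W_k$. $\square$

### B.2 Main Proof of Theorem 3

**One round.** Fix $t$ and $k$, and drop these indices from $W,\delta,\gamma$. Given $H_t$, let $W'$ be an independent copy of $W$, and let $\mathbf s(W)$ be the action recorded in $W$. The action $\mathbf s_t$ is conditionally independent of $(W,\mathbf M)$ and has the law of $\mathbf s(W)$. The expected regret of round $t$ is therefore

$$r_t=\mathbb E\big[\mu_{\mathbf s(W)}(\nu_W)-\mu_{\mathbf s(W)}(\nu_{W'})\big].$$

Let $P^W_{\mathbf s}$ and $\bar P^W_{\mathbf s}$ be the laws of $\mathbf V$ under action $\mathbf s$ when $\mathbf M$ has law $\nu_W$ and $\bar\nu_W$, respectively. Replacing both laws in $r_t$ by their product versions costs at most $2\sqrt\delta$. Apply Lemma 8 given $(H_t,W')$, followed by Jensen's inequality. With $\tilde{\mathbf s}$ a further conditionally independent copy of $\mathbf s(W)$,

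$$r_t\le2\sqrt\delta+2n\sqrt{\kappa\,\mathbb ED_H\big(\bar P^W_{\tilde{\mathbf s}},\bar P^{W'}_{\tilde{\mathbf s}}\big)}.$$

Put $P^0_{\mathbf s}=\mathbb E[P^W_{\mathbf s}\mid H_t]$. Then $\mathbb E\,\mathrm{KL}(P^W_{\tilde{\mathbf s}}\|P^0_{\tilde{\mathbf s}})=\gamma$, while data processing gives $\mathbb ED_H(P^W_{\tilde{\mathbf s}},\bar P^W_{\tilde{\mathbf s}})\le\delta$. Use the triangle and Minkowski inequalities along $\bar P^W,P^W,P^0,P^{W'},\bar P^{W'}$ to obtain

$$r_t\le2\sqrt\delta+4n\sqrt\kappa\,(\sqrt\delta+\sqrt\gamma)\le6n\sqrt\kappa\,\big(\sqrt{\delta_{t,k}}+\sqrt{\gamma_{t,k}}\big).$$

**Summing over rounds.** Average over $0\le k<k_0=\lceil\sqrt T\rceil$ and sum over $t$. Lemma 9 and Cauchy–Schwarz give

$$\sum_tr_t\le6n\sqrt\kappa\,\Big(T\sqrt{h/k_0}+\sqrt{Tk_0h}\Big)\le15n\sqrt{\kappa h}\,T^{3/4}.$$

There are finitely many deterministic policies of horizon $T$, and regret is bounded. By the minimax theorem, the minimax regret equals the supremum of the optimal Bayesian regret over finitely supported priors. It therefore obeys the same bound.

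**The braid.** Let $\mathcal A$ consist of the actions that set all inputs and at most one path node. Only the last intervened path node affects $Y$, and inputs that are not set are independent of the path's response variables. Every mean reward is thus an average of means in $\mathcal A$, so $\mathcal A$ contains an optimal action.

Fix $\mathbf M$. The context of a node in $\mathbf C_j$ is determined by the intervention on the path, the input $\mathbf x_j$, and, if $j>1$, the value of the last node of $\Gamma_{j-1}$. Hence $\kappa\le nq\cdot q^w\cdot q$. Also $h\le nq^2\ln q+n\ln(q+1)$. Substituting these bounds proves the last claim. $\square$

## C Proof of the Computational Lower Bound in Theorem 4

**The instances.** We use the notation of Appendix A. Draw a uniform password $\mathbf a$ and a uniform key $\xi\in\{0,1\}^m$. Let $u_j\in\{0,1\}^m$ be the bitwise sum modulo two of the odd-position and even-position tag strings of $\Lambda_j$. Use the masks $g_j=(-1)^{\langle\xi,u_j\rangle}$. Each of $\pm\chi_j$ is now a single product of the kind in Lemma 6.

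Let $\alpha=1/(10L)$. In each round, each c-component flips each of its masks independently with probability $\alpha$, and applies Lemma 6 with the resulting sign. This defines a canonical SCM. Under the action that sets the inputs to $\mathbf a$, we have $Y=1$ unless a flip occurs. Hence $\mu_*\ge1-2L\alpha=0.8$.

**The simulation.** Put $\beta=\alpha^2/(\alpha^2+(1-\alpha)^2)$, so that $m^{-1/2}=\alpha^2\le\beta<1/2$. Given a source of samples $(u,z)$ as in Assumption 2, choose $\mathbf a$ uniformly and answer each action $\mathbf s$ as follows.

1. Draw all unset inputs and all unset non-carrier bits uniformly. For each live link $j$, take a new sample $(u,z)$ and adjust the tags belonging to one intact c-component so that $u_j=u$. Since $u$ is uniform, the unset tags remain uniform.
2. Each live link passes one sign to each of its two c-components. With probability $2\alpha(1-\alpha)$, these are a uniformly random pair of opposite signs. Otherwise both equal $(-1)^z$.
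3. Draw the signs $\sigma_i$ of the unset path nodes uniformly, subject to one constraint for each intact $\mathbf C_j$ with $\mathbf x_j=\mathbf a_j$: the sign $\sigma^j$ equals the product of the signs that $\mathbf C_j$ received. The $\sigma_i$ determine the unset carriers bijectively.

Suppose the samples are noisy parities. In step 2, both signs differ from $g_j$ with probability $(\alpha^2+(1-\alpha)^2)\beta=\alpha^2$, and each single error has probability $\alpha(1-\alpha)$. The signs are thus two independent $\alpha$-noisy copies of $g_j$. The simulation reproduces the SCM above.

Suppose instead that the samples are uniform. The sign pairs are then independent across links and independent of the tags, and the law of each pair is invariant under negating both signs. If $\mathbf x\ne\mathbf a$, the constrained c-components form a proper subset of $\{1,\dots,L\}$. Every nonempty product of their required signs contains exactly one sign from some link, and so has mean zero. The required signs are therefore independent and uniform, and so are the unset carriers.

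In this second case, the run can be coupled with a run under $\langle U_{\mathbf s}\rangle$ until the input first equals $\mathbf a$. That event has probability at most $Tq^{-L}$. The expected average reward is thus at most $1/2+o(1)$.

**Conclusion.** Running the policy in this simulation and returning the reward of a uniformly random round is a polynomial-time test. By Assumption 2, the expected average reward on the random SCM is also at most $1/2+o(1)$. The average regret is at least $(0.3-o(1))T$, which proves the theorem. $\square$

## D Proof of Theorem 5

### D.1 Supporting Lemmas

**Lemma 10 (after [13]).** *Every instance in $\mathcal N_{\mathcal G}$ has an optimal action that sets exactly the border of a territory.*

*Proof.* Given $\mathbf s$, let $\mathbf A$ be the set of nodes with a directed path to $Y$ that avoids $\mathbf S$, including $Y$. Then $\partial\mathbf A\subseteq\mathbf S$. Let $\mathbf Z$ be the closure of $\{Y\}$ within $\mathbf A$ under taking children and members of the same c-component. It is a territory.

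No c-component meets both $\mathbf Z$ and $\mathbf A\setminus\mathbf Z$, and the latter set has no parent in $\mathbf Z$. By (Q1) and (Q2),

$$\mu_{\mathbf s}=\sum_{\mathbf v_{\mathbf A\setminus\mathbf Z}}Q_{\mathbf A\setminus\mathbf Z}\sum_{\mathbf v_{\mathbf Z}}y\,Q_{\mathbf Z}.$$

This is an average of the means of interventions on $\partial\mathbf Z$. $\square$

**Lemma 11.** *For each territory $\mathbf Z$, there are disjoint sets $\mathbf A$ and $\mathbf K$, depending only on the graph, with $\mathbf B\subseteq\mathbf A\subseteq\mathbf Z$, $\partial\mathbf A\subseteq\mathbf K$, $Y\notin\mathbf K$ and $|\mathbf K|\le r$, for which (2) holds.*

*Proof.* Every route to $\mathbf B$ is a route to $\mathbf Z\cap\mathbf C_j$ for some large $\mathbf C_j$. There are at most $n/\ell$ such c-components, so there are at most $r$ vertex-disjoint routes to $\mathbf B$. By Menger's theorem, a minimum set $\mathbf K$ meeting all routes has at most $r$ nodes. Each of them lies on a route, so $\mathbf K\subseteq\partial\mathbf Z\cup(\mathbf Z\setminus\mathbf B)$ and $Y\notin\mathbf K$.

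Let $\mathbf A$ be the set of nodes with a directed path to $\mathbf B$ inside $\mathbf Z\setminus\mathbf K$, including $\mathbf B$. A node of $\partial\mathbf A\setminus\mathbf K$ would lie in $\partial\mathbf Z$ and would start a route avoiding $\mathbf K$. Hence $\partial\mathbf A\subseteq\mathbf K$, and no node of $\mathbf R$ has a child in $\mathbf A$. Applying (Q4), and then (Q3) in reverse topological order, gives

$$\sum_{\mathbf v_{\mathbf R}}Q_{\mathbf Z\setminus\mathbf B}\le\sum_{\mathbf v_{\mathbf R}}Q_{(\mathbf A\setminus\mathbf B)\cup\mathbf R}=Q_{\mathbf A\setminus\mathbf B}.$$

Thus $F_{\mathbf s}\in[0,1]$, and its numerator vanishes whenever its denominator does. The factor $Q_{\mathbf B}$ does not depend on $\mathbf v_{\mathbf R}$, so (Q2) yields

$$\mu_{\mathbf s}=\sum_{\mathbf v_{\mathbf Z}}y\,Q_{\mathbf B}\,Q_{\mathbf Z\setminus\mathbf B}=\sum_{\mathbf k}\sum_{\mathbf v_{\mathbf A}}Q_{\mathbf B}\,Q_{\mathbf A\setminus\mathbf B}\,F_{\mathbf s}.\tag{6}$$

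Finally, $Q_{\mathbf B}Q_{\mathbf A\setminus\mathbf B}=Q_{\mathbf A}$ is the law of $\mathbf A$ under $do(\mathbf K=\mathbf k)$. $\square$

### D.2 Proof of Part (a)

The algorithm forms $\exp O(n)$ empirical means of $[0,1]$-valued variables, and the estimated weights $\hat F_{\mathbf s}$ are fixed before step 2. By Hoeffding's inequality, with probability at least $1-\epsilon$ all these means are within $\eta/2$ of their expectations. Assume this event. The true tuple then qualifies in step 1, so $|\hat Q_{\mathbf D}-Q_{\mathbf D}|\le\eta$ for every subset $\mathbf D$ of a small c-component.

For any set $\mathbf E$, let $\tilde Q_{\mathbf E}$ be the product in (Q2) with true factors for large c-components and estimated factors for small ones. By (Q1) and (Q3), any product of true or estimated factors of distinct c-components sums to one over its own variables, whatever the values of the others. Replacing one small factor therefore changes the product by at most $\eta q^\ell$ in $\ell_1$ norm. Replacing them one at a time gives

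$$\sum_{\mathbf v_{\mathbf E}}|\tilde Q_{\mathbf E}-Q_{\mathbf E}|\le n\eta q^\ell.\tag{7}$$

The second equality in (6) remains valid with estimated small factors. It reads

$$\sum_{\mathbf v_{\mathbf Z}}y\,\tilde Q_{\mathbf Z}=\sum_{\mathbf k}\sum_{\mathbf v_{\mathbf A}}\tilde Q_{\mathbf A}\hat F_{\mathbf s}.$$

By (7), the left side is within $n\eta q^\ell$ of $\mu_{\mathbf s}$. The right side is within $n\eta q^{r+\ell}$ of $\sum_{\mathbf k}\mathbb E_{P_{\mathbf k}}\hat F_{\mathbf s}$, which in turn is within $\eta q^r$ of $\hat\mu_{\mathbf s}$. Hence $|\hat\mu_{\mathbf s}-\mu_{\mathbf s}|\le\epsilon$.

By Lemma 10, the selected action is $2\epsilon$-optimal. Including the failure event, step 4 costs at most $3\epsilon T$. The number of exploration rounds is at most

$$N\big(n2^\ell q^{d\ell}+(1+nq)^r\big)\le\epsilon^{-2}\ln(2/\epsilon)\exp O(\ell+r\ln n+\ln n).$$

The choices of $\ell$ and $r$ give the stated bound. $\square$

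### D.3 Proof of Part (b)

The claim is trivial for $\omega=0$. Otherwise, fix a territory $\mathbf Z$ and $\omega$ disjoint routes to $\mathbf C=\mathbf Z\cap\mathbf C_j$. Call the nonempty intersections of $\mathbf Z$ with c-components *cells*.

By Definition 3, there are distinct cells $\mathbf C^0\ni Y,\mathbf C^1,\dots,\mathbf C^p=\mathbf C$ and edges $D_i\to D_i'$ from $\mathbf C^{i-1}$ to $\mathbf C^i$. Choose one child in $\mathbf Z$ for each node of $\mathbf Z\setminus\{Y\}$. This gives a tree directed toward $Y$. Assign the end of each route to one of its children in $\mathbf C$.

For a password $a\in\{0,1\}^\omega$, define an SCM that uses three bits per node. Nodes outside $\mathbf Z$ and all unused bits are zero.

- **Relay bit.** Each non-initial node of a route copies this bit from its predecessor. An action $\mathbf s$ thus determines the vector $z(\mathbf s)\in\{0,1\}^\omega$ of relay bits at the ends of the routes.
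- **Check bit.** Each $D_i$ sets this bit to an independent fair coin.
- **Sum bit.** Each node of $\mathbf Z$ adds, modulo two, the sum bits of its parents in the tree and a local term. The reward is the complement of its sum.

The local term has three parts. The first is a pad, where the pads of each cell are uniform subject to even parity. The second is the check bit of $D_i$, for each $i$ such that the node is $D_i$ or $D_i'$. The third is a fresh fair coin, included only if some route end assigned to the node disagrees with $a$.

If an action sets exactly $\partial\mathbf Z$ and has $z(\mathbf s)=a$, all local terms cancel. Hence $\mu_*=1$.

If $z(\mathbf s)\ne a$, at least one coin is included, so the pads of $\mathbf C$ with their coins added are independent and uniform. Then $P_{\mathbf s}$ coincides with the corresponding distribution of a *reference model*, which has independent pads in $\mathbf C$, omits the third part of the local terms, and does not involve $a$.

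Every action has mean $1/2$ in the reference model. To see this, let $\mathbf Z'$ be the set of nodes whose tree path to $Y$ avoids $\mathbf S$. Up to a constant, $Y$ is the sum of the local terms over $\mathbf Z'$. If $\mathbf Z'$ meets $\mathbf C$, this sum contains an independent uniform pad. Otherwise, let $i$ be least with $\mathbf C^i\not\subseteq\mathbf Z'$. If $\mathbf C^i$ meets $\mathbf Z'$, the sum contains a nonempty proper subset of its pads. If it does not, then $i\ge1$ and the check bit of $D_i$ occurs exactly once. In each case $Y$ is uniform.

Finally, draw $a$ uniformly and couple any policy's run with its run in the reference model until $z(\mathbf s_t)=a$. With probability at least $1-T2^{-\omega}$ this never happens, and then every chosen action has gap $1/2$. The average regret is therefore at least $T/4$ for every $T\le2^{\omega-1}$. $\square$
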